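# Subspace detection and classification with $\ell_1$ dictionaries of linear size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fawzi and Frossard showed that $\ell_1$ sparse coding can identify the subspace of every point in a union of disjoint subspaces. Their dictionary is exponential in the subspace dimension $\delta$, and they asked whether this is necessary. We prove that $O(\delta)$ unit-norm atoms suffice, which is the optimal order. We assume a fixed number of subspaces of comparable dimensions, with angles bounded below, none of them nearly contained in the sum of two others. Detection then holds with a margin independent of $\delta$. Without the last assumption, such a margin can require $\delta^a$ atoms for any prescribed $a$, given sufficiently many subspaces. For binary classification that assumption is not needed. If the number of subspaces is fixed, angles between opposite classes are bounded below, and the ambient dimension satisfies $n\ge(2+\sigma)\delta$ for a fixed $\sigma>0$, then $n+O(\delta)$ atoms separate the classes. The classifier tolerates a relative noise level independent of $\delta$ and $n$.**

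## I. Introduction

Classifiers based on sparse representations rely on a simple expectation: a point that lies in a subspace should be coded with atoms of that subspace [2], [3]. Fawzi and Frossard [1] proved that a finite dictionary meets this expectation at *every* point of a union of disjoint subspaces, even when the code is computed by $\ell_1$ minimization. They cover the unit sphere of each subspace with a net, which takes exponentially many atoms in the dimension $\delta$. For $\ell_0$ coding, one basis per subspace works at almost every point. They left open whether the tractable coder really needs so many more atoms.

We show that, for a fixed number of subspaces in nondegenerate position, the price of $\ell_1$ coding is only a constant factor. Consider $L$ subspaces whose pairwise angles have sine at least $\alpha$. Suppose also that each of them has, in a mean square sense, at least $\alpha^2\delta$ dimensions outside the sum of any two others. For $\delta\ge 2048L/\alpha^4$, we construct a dictionary with

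$$N\le \delta\, L^{C\alpha^{-4}\log(L/\alpha)}$$

unit-norm atoms that detects the subspace of every point (Theorem 2). The constant $\alpha>0$ can be arbitrarily small, and the subspaces can be far from independent. The second assumption cannot be removed if detection is to hold with a margin independent of the dimension (Theorem 1).

We also treat the classification problem that motivates [1]. Here subspaces of the same class may intersect, which the $\ell_1$ result of [1] excludes. We require only an angle between opposite classes and slightly more ambient dimension than disjointness forces. For fixed parameters, we obtain a classifier of linear size that withstands adversarial noise of a dimension-free relative size (Theorem 3).

Both constructions reserve a small fraction of the dimensions as auxiliary coordinates. With their help, plain $\ell_1$ minimization simulates an elastic net. The Euclidean term of the elastic net allows us to close the dictionary under projections between subspaces after a number of steps that does not depend on $\delta$.

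Section II states the problems, and Section III contains the main construction. Sections IV and V apply it to detection and to classification. Section VI discusses earlier work, and Section VII lists what remains open.

## II. Problem formulation

Let $\mathcal W_1,\dots,\mathcal W_L$, with $L\ge2$, be nonzero subspaces of $\mathbb R^n$ of dimension at most $\delta$. We write $\Pi_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$. Logarithms are natural, and $C$ denotes absolute constants. For a matrix $D$, whose columns are called atoms, set

$$\|x\|_D=\min\{\|c\|_1: Dc=x\}.$$

Any minimizer is an *$\ell_1$ code* of $x$. Our statements hold for all minimizers.

**Property 1** ($D$-subspace detection property, or $D$-SDP [1]). *Let $D=[D_1|\dots|D_L]$, where the atoms of $D_i$ lie in $\mathcal W_i$ and span it. The $D$-SDP holds if, for each $i$, every $\ell_1$ code of every $x\in\mathcal W_i$ is supported on $D_i$.*

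We say that the $D$-SDP holds *with factor* $\rho\in(0,1)$ if, for each $i$,

$$x'=\sum_{j\ne i}D_jc_j\in\mathcal W_i\quad\Longrightarrow\quad \|x'\|_{D_i}\le\rho\sum_{j\ne i}\|c_j\|_1. \tag{1}$$

This implies Property 1. Indeed, if $x=Dc\in\mathcal W_i$, then $x'=x-D_ic_i$ lies in $\mathcal W_i$. Recoding $x'$ in $D_i$ strictly lowers the $\ell_1$ norm unless $c_j=0$ for all $j\ne i$. We call $1-\rho$ the margin.

**Problem 1.** *How many unit-norm atoms are needed for the $D$-SDP?*

For classification, the $L$ subspaces are divided into two nonempty families, $\{\mathcal S_i\}$ (class 1) and $\{\mathcal T_j\}$ (class 2). The architecture of [1] computes a nonnegative $\ell_1$ code in $[D,-D]$ and applies a linear classifier. If an atom and its negative receive the same weight $w_a$ and the bias is zero, the decision is the sign of $\sum_a w_a|c_a|$, where $c$ is an $\ell_1$ code in $D$. The atoms need not lie in the subspaces.

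**Problem 2.** *How many unit-norm atoms are needed for such a classifier to label every nonzero point of the two unions correctly?*

In both problems the dictionary must span each subspace. No bound can therefore be better than linear in the largest dimension.

## III. Elastic net norms from $\ell_1$ sparse coding

An orthogonal projection between disjoint subspaces contracts Euclidean norms. We construct norms that contract almost as well and that a small dictionary can represent using $k$ auxiliary coordinates. We use two known estimates on the Gaussian width $w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 1** (Bellec [9, Proposition 1]). *If $K$ lies in the convex hull of $M\ge2$ points of the unit ball, and in the ball of radius $s$ centered at the origin, then $w(K)^2\le16\max\{1,\log(4eMs^2)\}$.*

**Lemma 2** (Plan and Vershynin [10, Lemma 2.1]; see also Schechtman [11]). *If $K$ is bounded and symmetric, and $G$ is a standard Gaussian matrix with $k$ rows, then*

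$$\mathbb E\sup_{z\in K}\Big|\tfrac1k\|Gz\|_1-\sqrt{\tfrac2\pi}\,\|z\|_2\Big|\le \frac{4w(K)}{\sqrt k}.$$

**Proposition 1.** *Let $\mathcal V_1,\dots,\mathcal V_L$, $L\ge2$, be subspaces of a Euclidean space, of dimension at most $\delta$, with orthogonal projections $P_j$. Let $\kappa_{ij}>0$ satisfy $\|P_iP_j\|\le\kappa_{ij}$. Fix $0<\epsilon\le1/10$ and an integer $1\le k\le\delta$, and put $R=L\delta/(\epsilon k)$.*

*There are norms $\nu_j$ on $\mathcal V_j$ and matrices $B_j$, each with at most $3\delta L^{6\epsilon^{-1}\log R}$ columns, whose columns span $\mathcal V_j\times\mathbb R^k$, such that for all $i,j$, $y\in\mathcal V_j$ and $u\in\mathbb R^k$,*

$$R^{-5}\sqrt\delta\,\|y\|_2\le\nu_j(y)\le2\sqrt\delta\,\|y\|_2, \tag{2}$$

$$\nu_i(P_iy)\le(1+\epsilon)^2\kappa_{ij}\,\nu_j(y), \tag{3}$$

$$(1-\epsilon)\nu_j(y)-\|u\|_1\le\|(y,u)\|_{B_j}\le(1+\epsilon)\nu_j(y)+\|u\|_1. \tag{4}$$

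*Proof:* Set $\gamma=1+\epsilon$, $m=\delta/R^8$ and $t=\lceil5\log R/\log\gamma\rceil$. The number $m$ need not be an integer. Since $R\ge L/\epsilon\ge20$ and $\log\gamma\ge0.95\epsilon$, we have

$$t\le6\epsilon^{-1}\log R,\qquad 2\sqrt\delta\,\gamma^{-t}\le\epsilon\sqrt m. \tag{5}$$

*The norms.* Define $T_{ij}:\mathcal V_j\to\mathcal V_i$ by $T_{ij}y=P_iy/(\gamma\kappa_{ij})$, so that $\|T_{ij}\|\le1/\gamma$. Fix an orthonormal basis of each subspace. Let $S_j$ have one column

$$T_{j_sj_{s-1}}\cdots T_{j_1j_0}\,b$$

for each $0\le s\le t$, each sequence $(j_0,\dots,j_s)$ with $j_s=j$, and each basis vector $b$ of $\mathcal V_{j_0}$. We call $s$ the *level* of the column. Columns of level $s$ have norm at most $\gamma^{-s}$, and those of level $0$ form an orthonormal basis of $\mathcal V_j$. There are at most $q=2\delta L^t$ columns.

For a coefficient vector $c$, write $S_jc=y_0+\dots+y_t$, where $y_s$ is the contribution of level $s$. Define

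$$Z_jc=(y_0,\gamma y_1,\dots,\gamma^ty_t),\qquad \mathcal E_j(c)=\|c\|_1+\sqrt m\,\|Z_jc\|_2,$$

$$\nu_j(y)=\min\{\mathcal E_j(c):S_jc=y\}.$$

The columns of $Z_j$ have norm at most one, and $\nu_j$ is a norm on $\mathcal V_j$.

Expanding $y$ at level $0$ gives $\nu_j(y)\le(\sqrt\delta+\sqrt m)\|y\|_2$, which proves the upper bound in (2). By Cauchy–Schwarz,

$$\|S_jc\|_2\le\Big(\sum_{s\ge0}\gamma^{-2s}\Big)^{1/2}\|Z_jc\|_2\le\epsilon^{-1/2}\|Z_jc\|_2.$$

Hence $\nu_j(y)\ge\sqrt{\epsilon m}\,\|y\|_2$, which proves the lower bound.

*Contraction.* Let $c$ attain $\nu_j(y)$. The map $T_{ij}$ sends the column of $S_j$ indexed by $(j_0,\dots,j_s;b)$, with $s<t$, to the column of $S_i$ indexed by $(j_0,\dots,j_s,i;b)$. Move the coefficients of $c$ along this injection, and discard those of level $t$. The resulting vector $c'$ satisfies $S_ic'=T_{ij}(y-y_t)$ and $\|c'\|_1\le\|c\|_1$. Moreover,

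$$\|Z_ic'\|_2^2=\sum_{s<t}\gamma^{2s+2}\|T_{ij}y_s\|_2^2\le\|Z_jc\|_2^2.$$

Thus $\nu_i(T_{ij}(y-y_t))\le\nu_j(y)$. The Euclidean term controls the discarded part. By (2) and (5),

$$\nu_i(T_{ij}y_t)\le2\sqrt\delta\,\|y_t\|_2\le2\sqrt\delta\,\gamma^{-t}\|Z_jc\|_2\le\epsilon\,\nu_j(y).$$

Therefore $\nu_i(T_{ij}y)\le(1+\epsilon)\nu_j(y)$, which is (3).

*The dictionaries.* Let $K=\{Z_jc:\mathcal E_j(c)\le1\}$. This symmetric set lies in the convex hull of at most $2q$ points of the unit ball, and in the ball of radius $m^{-1/2}$. From (5) and $R\ge L/\epsilon\ge20$,

$$\log(8eq/m)=\log(16e)+t\log L+8\log R\le R^2.$$

Lemma 1 gives $w(K)\le4R$. Choose a realization of $G$ for which the supremum in Lemma 2 is at most $16R/\sqrt k$, and put $A_j=\sqrt{\pi m/2}\;k^{-1}GZ_j$. By homogeneity, for every $c$,

$$\Big|\,\|A_jc\|_1-\sqrt m\,\|Z_jc\|_2\Big|\le\frac{21\sqrt{\delta/k}}{R^3}\,\mathcal E_j(c)\le\epsilon\,\mathcal E_j(c), \tag{6}$$

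where we used $\sqrt{\delta/k}\le\delta/k\le\epsilon R$. Finally, let

$$B_j=\begin{bmatrix}S_j&0\\A_j&I_k\end{bmatrix}.$$

This matrix has at most $q+k\le3\delta L^t$ columns, and

$$\|(y,u)\|_{B_j}=\min\{\|c\|_1+\|u-A_jc\|_1:S_jc=y\}.$$

Now (4) follows from (6) and the triangle inequality. ∎

When $k$ is a fixed fraction of $\delta$, the number $R$ does not depend on $\delta$. The size of $B_j$ is then linear in $\delta$.

To obtain unit-norm atoms we use the following device. Let $g\ne0$, and consider finitely many *pre-atoms* $b$ with $\|b\|_2<1$. *Normalizing along $g$* replaces each $b$ by the two points where the line $b+\mathbb Rg$ meets the unit sphere. Since $b$ is a convex combination of these points, two facts hold:

- **(N1)** A combination of pre-atoms is a combination of atoms with the same $\ell_1$ norm.
- **(N2)** A combination of atoms equals, up to a multiple of $g$, a combination of pre-atoms with no larger $\ell_1$ norm.

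## IV. Subspace detection

For $0<\alpha\le1$, we consider two assumptions.

- **(A1)** For $i\ne j$ and $x\in\mathcal W_i$, we have $\operatorname{dist}(x,\mathcal W_j)\ge\alpha\|x\|_2$.
- **(A2)** For all $i,l$, possibly equal, and all $j\notin\{i,l\}$, we have $\|Q_{il}\Pi_{\mathcal W_j}\|_F^2\ge\alpha^2\delta$, where $Q_{il}=I-\Pi_{\mathcal W_i+\mathcal W_l}$.

Assumption (A1) is the angle condition of [1]. The left side of (A2) is the sum of the squared distances from the vectors of an orthonormal basis of $\mathcal W_j$ to $\mathcal W_i+\mathcal W_l$. So (A2) forces $\dim\mathcal W_j\ge\alpha^2\delta$, but allows most of $\mathcal W_j$ to lie inside that sum.

For example, fix $L$ and $\sigma>0$. By standard Gaussian estimates, independent uniformly random $\delta$-dimensional subspaces of $\mathbb R^n$, with $n\ge(2+\sigma)\delta$, satisfy both assumptions for some $\alpha=\alpha(\sigma)$ with probability tending to one as $\delta\to\infty$.

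### A. Counterexample

Under (A1) alone, a fixed margin rules out every bound of the form $f(L)\,\delta^{a}$ with a fixed exponent $a$.

**Theorem 1.** *For every $\rho\in(0,1)$ and $a\ge1$, there is an $L$ with the following property. For infinitely many $\delta$, there are $L$ subspaces of dimension $\delta$, with all principal angles at least $45^\circ$, for which the $D$-SDP with factor $\rho$ requires at least $\delta^a$ unit-norm atoms.*

*Proof:* Put $\Gamma=1/(1-\rho)$ and $p=4a$. Choose a power of two $b\ge(p\Gamma^3)^4$, and let $H$ be an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$. Consider the $4^b$ matrices $M=\operatorname{diag}(s)H\operatorname{diag}(s')$ indexed by $s,s'\in\{\pm1\}^b$. For any $t\ge1$, let $\delta=b^t$ and identify $\mathbb R^\delta$ with $(\mathbb R^b)^{\otimes t}$. Define orthogonal maps by

$$O_M(x_1\otimes\dots\otimes x_t)=x_2\otimes\dots\otimes x_t\otimes Mx_1.$$

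The ambient space is an orthogonal sum of copies of $\mathbb R^\delta$: one copy $\mathcal X_0$, and two copies $\mathcal X_M,\mathcal X'_M$ for each $M$. Our subspaces are these copies together with, inside each $\mathcal X_0\oplus\mathcal X_M\oplus\mathcal X_M'$, the three graphs

$$\{(u,u,0)\},\qquad\{(0,u,u)\},\qquad\{(O_Mu,0,u)\}.$$

Thus $L=1+5\cdot4^b$. The cosine of any principal angle is $0$, $1/2$ or $1/\sqrt2$.

Suppose (1) holds. Let $x_1+x_2+x_3=0$, where the vectors lie in three different subspaces, and let $\lambda_i$ be the norm of $x_i$ in its own block of $D$. Then $\lambda_1\le\rho(\lambda_2+\lambda_3)$ and $\lambda_2\le\rho(\lambda_1+\lambda_3)$, so $\lambda_1\le\Gamma\lambda_3$. We apply this with each of the three graphs, passing from $\mathcal X_0$ to $\mathcal X_M$, then to $\mathcal X'_M$, and back to $\mathcal X_0$. For the block $D_0$ of $\mathcal X_0$, this yields

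$$\|O_Mu\|_{D_0}\le\Gamma^3\|u\|_{D_0}.$$

Take an atom $v$ of $D_0$, and draw $M_1,\dots,M_t$ with independent uniform signs. The unit vector

$$z=O_{M_t}\cdots O_{M_1}v=(M_1\otimes\dots\otimes M_t)v$$

satisfies $\|z\|_{D_0}\le\Gamma^{3t}$. Hence some atom $d$ of $D_0$ has $|\langle z,d\rangle|\ge\Gamma^{-3t}$.

For a fixed unit vector $d$, the inner product $\langle z,d\rangle$ is a multilinear polynomial of degree $2t$ in the signs. Its squared coefficients sum to $b^{-t}$. Bonami's inequality [13, Theorem 9.21] states that $\|f\|_{L_p}\le(p-1)^{\deg f/2}\|f\|_{L_2}$ for such polynomials and $p\ge2$. Summing over the atoms of $D_0$, of which there are at most $N$, we get

$$\Gamma^{-3tp}\le\sum_d\mathbb E|\langle z,d\rangle|^p\le N\,(p/\sqrt b)^{tp}.$$

By the choice of $b$, we conclude that $N\ge b^{tp/4}=\delta^a$. ∎

### B. Existence of a dictionary of linear size

The counterexample relies on subspaces that lie in the sum of two others. Once this is excluded by (A2), the size becomes linear.

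**Theorem 2.** *Assume (A1), (A2) and $\delta\ge2048L/\alpha^4$. There is a dictionary of at most*

$$\delta\,L^{C\alpha^{-4}\log(L/\alpha)}$$

*unit-norm atoms, all lying in $\bigcup_j\mathcal W_j$, for which the $D$-SDP holds with factor $1-\alpha^4/100$.*

*Proof:* We find auxiliary coordinates inside each subspace, apply Proposition 1 modulo these coordinates, and lift the result.

*Auxiliary coordinates.* Let $r=\lfloor\alpha^4\delta/(1024L)\rfloor\ge2$. Put $J_j=\Pi_{\mathcal W_j}G_j/\sqrt\delta$, where the $G_j$ are independent standard Gaussian $n\times r$ matrices. Let $J=[J_1|\dots|J_L]$. We claim that, with positive probability, for all $z=(z_1,\dots,z_L)\in\mathbb R^{Lr}$ and all $i,l$,

$$\|Jz\|_2^2\le\tfrac32\|z\|_2^2,\qquad\|Q_{il}Jz\|_2^2\ge\tfrac{\alpha^2}2\sum_{j\notin\{i,l\}}\|z_j\|_2^2. \tag{7}$$

Let $Q$ be the identity or one of the $Q_{il}$, which leaves at most $L^2$ choices. For a unit vector $z$, the Gaussian vector $QJz$ has covariance

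$$\Sigma=\delta^{-1}\sum_j\|z_j\|_2^2\,Q\Pi_{\mathcal W_j}Q.$$

We have $\|\Sigma\|\le1/\delta$ and $\operatorname{tr}\Sigma\le1$, so $\|\Sigma\|_F\le\delta^{-1/2}$. By [14, Lemma 1], the probability that $\|QJz\|_2^2$ differs from $\operatorname{tr}\Sigma$ by more than $2\|\Sigma\|_F\sqrt\lambda+2\|\Sigma\|\lambda$ is at most $2e^{-\lambda}$. For $\lambda=\alpha^4\delta/256\ge4Lr$, this deviation is at most $\alpha^2/4$.

The unit sphere of $\mathbb R^{Lr}$ has a $1/4$-net of at most $9^{Lr}$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net [15, Lemmas 5.2 and 5.4]. Since $2L^29^{Lr}e^{-4Lr}<1$, some realization satisfies

$$\Big|\,\|QJz\|_2^2-\delta^{-1}\sum_j\|z_j\|_2^2\,\|Q\Pi_{\mathcal W_j}\|_F^2\Big|\le\tfrac{\alpha^2}2\|z\|_2^2$$

for all $Q$ and $z$. Taking $Q=I$ gives the first part of (7). For the second part we may set $z_i=z_l=0$, because $Q_{il}J_i=Q_{il}J_l=0$, and then use (A2).

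Fix this realization, and let $\mathcal F$ be the range of $J$. By (7) with $l=i$, if $Jz\in\mathcal W_i$ then $z_j=0$ for all $j\ne i$. Consequently,

$$J\text{ is injective},\qquad \mathcal F\cap\mathcal W_i=\operatorname{range}J_i. \tag{8}$$

*Angles modulo $\mathcal F$.* Let $\Phi=I-\Pi_{\mathcal F}$ and $\mathcal V_j=\Phi\mathcal W_j$. Take $x\in\mathcal W_i$ and $y\in\mathcal W_l$ with $i\ne l$, and write $e=\Phi(x-y)=x-y-Jz$. Then $Q_{il}Jz=-Q_{il}e$. By (7), the vector $f=\sum_{j\notin\{i,l\}}J_jz_j$ has norm at most $2\|e\|_2/\alpha$. Since

$$(x-J_iz_i)-(y+J_lz_l)=e+f,$$

assumption (A1) gives

$$\|\Phi x\|_2\le\|x-J_iz_i\|_2\le\alpha^{-1}\|e+f\|_2\le3\alpha^{-2}\|\Phi x-\Phi y\|_2.$$

The smallest angle between $\mathcal V_i$ and $\mathcal V_l$ therefore has sine at least $\alpha^2/3$. Its cosine is at most $\kappa=1-\alpha^4/18$.

*The dictionary.* Apply Proposition 1 to the $\mathcal V_j$ with $k=r-1$, $\epsilon=\alpha^4/100$, $\kappa_{ii}=1$ and $\kappa_{ij}=\kappa$ for $i\ne j$. Here $k\ge\alpha^4\delta/(4096L)$, so $R\le CL^2/\alpha^8$. Also,

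$$\rho_0:=\frac{(1+\epsilon)^3}{1-\epsilon}\,\kappa\le e^{-3\epsilon/2}<1-\epsilon. \tag{9}$$

Write $J_j=[E_j|g_j]$, where $g_j$ is the last column. Choose linear maps $\Lambda_j:\mathcal V_j\to\mathcal W_j$ with $\Phi\Lambda_jy=y$. To each column $(s,a)$ of $B_j$, associate the pre-atom

$$\tau(\eta\Lambda_js+E_ja)\in\mathcal W_j.$$

The constant $\tau>0$ is fixed so that all pre-atoms have norm less than one for every $\eta\in(0,1]$. We choose $\eta$ at the end. Form $D_j$ by normalizing along $g_j$ and adding the atom $g_j/\|g_j\|_2$. By (8), $D_j$ spans $\mathcal W_j$. The total number of atoms is at most $7\delta L^{1+6\epsilon^{-1}\log R}$, which is of the stated form.

*Verification of (1).* Let $x'=\sum_{j\ne i}D_jc_j\in\mathcal W_i$, scaled so that $\sum_{j\ne i}\|c_j\|_1=1$. Below, the constants in $O(\eta)$ may depend on the objects fixed so far, but not on $\eta$ or the $c_j$.

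By (N2), for $j\ne i$ we can write

$$D_jc_j=\tau(\eta\Lambda_jy_j+E_ju_j+v_jg_j),\qquad\|(y_j,u_j)\|_{B_j}\le\|c_j\|_1.$$

In particular, the $y_j$ are bounded independently of $\eta$. Their sum $y=\Phi x'/(\tau\eta)$ lies in $\mathcal V_i$. The vector $x'-\tau\eta\Lambda_iy$ lies in $\mathcal F\cap\mathcal W_i$, so by (8),

$$x'=\tau(\eta\Lambda_iy+E_iu_i+v_ig_i)$$

for some $u_i,v_i$. Comparing the two expressions for $x'$ gives

$$J_i(u_i,v_i)-\sum_{j\ne i}J_j(u_j,v_j)=\eta\Big(\sum_{j\ne i}\Lambda_jy_j-\Lambda_iy\Big).$$

Since $J$ is injective, every $u_j$ and $v_j$ is $O(\eta)$, including those with $j=i$. Each block must therefore cancel its own auxiliary coordinates, up to a small error.

We have $y=\sum_{j\ne i}P_iy_j$. By (3) and the lower bound in (4),

$$\nu_i(y)\le(1+\epsilon)^2\kappa\sum_{j\ne i}\nu_j(y_j)\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\kappa+O(\eta).$$

By (N1) and the upper bound in (4),

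$$\|x'\|_{D_i}\le\|(y,u_i)\|_{B_i}+\tau|v_i|\,\|g_i\|_2\le\rho_0+O(\eta).$$

In view of (9), a sufficiently small $\eta>0$ gives (1) with $\rho=1-\epsilon$. ∎

For $\delta<2048L/\alpha^4$, the size of the dictionary of [1] is bounded in terms of $L$ and $\alpha$ alone. Under (A1) and (A2), with $L$ and $\alpha$ fixed, the answer to Problem 1 is therefore $\Theta(\delta)$.

## V. Classification with a dictionary of linear size

In Problem 2 the auxiliary coordinates can be placed outside the subspaces. This removes (A2), together with every condition on the relative position of subspaces in the same class.

**Theorem 3.** *Let $\alpha,\sigma\in(0,1]$ and $\delta\ge2048L/\sigma^2$. Suppose that, for all $i,j$,*

$$\operatorname{dist}(x,\mathcal T_j)\ge\alpha\|x\|_2\ \text{ for }x\in\mathcal S_i,\qquad n\ge\dim\mathcal S_i+\dim\mathcal T_j+\sigma\delta.$$

*There are a dictionary spanning $\mathbb R^n$, with at most*

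$$n+\delta\,L^{C(\alpha\sigma)^{-2}\log(L/(\alpha\sigma))}$$

*unit-norm atoms, and weights $w_a\in\{-1,0,1\}$ with the following property. Let $x_0\ne0$ lie in one of the subspaces, and let $\|e\|_2\le(\alpha\sigma/L)^C\|x_0\|_2$. For every $\ell_1$ code $c$ of $x_0+e$, the score $\sum_aw_a|c_a|$ is at most $-0.8\|c\|_1$ if $x_0$ is in class 1, and at least $0.8\|c\|_1$ if $x_0$ is in class 2.*

*Proof:* We first free some dimensions by a random linear map, and then use them as auxiliary coordinates.

*Reduction of the dimension.* Let $\delta_2=\max_{i,j}\dim(\mathcal S_i+\mathcal T_j)$ and $h=\delta_2+\lceil\sigma\delta/2\rceil\le3\delta$. Choose a subspace $\mathcal U$ of dimension $\min(n,2L\delta)\ge h$ that contains all the $\mathcal W_j$. Put $\Phi=G\Pi_{\mathcal U}/\sqrt\delta$, where $G$ is a standard Gaussian $h\times n$ matrix. This map is almost surely onto $\mathbb R^h$.

The restriction of $G$ to a fixed $d$-dimensional subspace multiplies lengths by factors between $\sqrt h-\sqrt d-\lambda$ and $\sqrt h+\sqrt d+\lambda$, except with probability $2e^{-\lambda^2/2}$ [15, Corollary 5.35]. Apply this with $\lambda=\sigma\sqrt\delta/20$ to $\mathcal U$ and to each $\mathcal S_i+\mathcal T_j$. The total failure probability is at most $L^2e^{-\sigma^2\delta/800}<1$. Since $\sqrt h-\sqrt{\delta_2}\ge0.15\,\sigma\sqrt\delta$, we can fix a surjective $\Phi$ such that

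$$\|\Phi\|\le3\sqrt L,\qquad\tfrac\sigma{10}\|x\|_2\le\|\Phi x\|_2\le4\|x\|_2\quad\text{on each }\mathcal S_i+\mathcal T_j. \tag{10}$$

Let $\mathcal V_j=\Phi\mathcal W_j$. By (10), angles between images of opposite classes have sine at least $\beta=\alpha\sigma/40$. Their cosines are at most $\kappa=1-\beta^2/2$.

*The dictionary.* We add the subspace $\mathcal V_0=\mathbb R^h$, which will represent the noise. Apply Proposition 1 to these $L+1$ subspaces with dimension bound $3\delta$, $k=\lfloor\sigma\delta/(4L)\rfloor$ and $\epsilon=\beta^2/200$. Take $\kappa_{ij}=\kappa$ for pairs from opposite classes, and $\kappa_{ij}=1$ otherwise. Then $R\le CL^2/(\alpha^2\sigma^3)$.

Since $\dim\ker\Phi\ge\sigma\delta/2-1\ge(L+1)k+1$, we can write

$$\ker\Phi=E_0\mathbb R^k\oplus\dots\oplus E_L\mathbb R^k\oplus\mathcal F',$$

with injective maps $E_j$ and $\mathcal F'\ne\{0\}$. Let $\Lambda$ be a linear right inverse of $\Phi$. Set $\mu_0=1/2$ and $\mu_j=1$ for $j\ge1$. To each column $(s,a)$ of $B_j$, associate the pre-atom

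$$\tau(\eta\mu_j\Lambda s+E_ja),$$

with $\tau$ fixed as in the proof of Theorem 2. Normalize along a nonzero $g\in\mathcal F'$ to obtain blocks $D_0,\dots,D_L$, and append an orthonormal basis of $\mathcal F'$. The dictionary spans $\mathbb R^n$ and has the stated size. Give weight $-1$ to the blocks of class 1, weight $+1$ to those of class 2, and weight $0$ to the remaining atoms.

*Upper bound on the cost.* Let $x=x_0+e$ with $x_0\in\mathcal W_i$ and $\|x_0\|_2=1$. Suppose that

$$\|e\|_2\le\frac{\epsilon\sigma}{120\sqrt L\,R^5}.$$

The right side is at least $(\alpha\sigma/L)^C$. Put $\nu=\nu_i(\Phi x_0)$. From (2) and (10),

$$\nu\ge\frac{\sigma\sqrt{3\delta}}{10R^5},\qquad\nu_0(2\Phi e)\le\epsilon\nu,\qquad\nu_i(P_i\Phi e)\le\epsilon\nu. \tag{11}$$

By homogeneity, it suffices to study an $\ell_1$ code $c$ of $\tau\eta x$. The constants in $O(\eta)$ below are independent of $\eta$, $x_0$, $e$ and $c$. Decompose

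$$\tau\eta x=\tau\eta\Lambda\Phi x_0+\tau\eta\Lambda\Phi e+\tau\eta(x-\Lambda\Phi x).$$

We code the first term in $D_i$ and the second in $D_0$. The third lies in $\ker\Phi$, which is spanned by the basis of $\mathcal F'$ and by the pre-atoms forming the columns of the $\tau E_j$. These do not depend on $\eta$, so the third term costs $O(\eta)$. By (N1), (4) and (11),

$$\|c\|_1\le(1+\epsilon)^2\nu+O(\eta). \tag{12}$$

*Lower bound on the cost.* By (N2), $D_jc_j$ equals $\tau(\eta\mu_j\Lambda y_j+E_ju_j)$ modulo $\mathcal F'$, with $\|(y_j,u_j)\|_{B_j}\le\|c_j\|_1$. Applying $\Phi$ gives $\sum_j\mu_jy_j=\Phi x$. It follows that $\sum_jE_ju_j=\eta(x-\Lambda\Phi x)$ modulo $\mathcal F'$, so every $u_j$ is $O(\eta)$. Moreover,

$$\Phi x_0=\sum_{j=0}^L\mu_jP_iy_j-P_i\Phi e.$$

Let $\omega$ be the $\ell_1$ mass of $c$ outside the blocks of the class of $x_0$. Every block outside that class, including $D_0$, has $\mu_j\kappa_{ij}\le\kappa$. Using (3), (4) and (11) in the last identity, we obtain

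$$(1-\epsilon)\nu\le\frac{(1+\epsilon)^2}{1-\epsilon}\Big(\|c\|_1-(1-\kappa)\omega\Big)+O(\eta). \tag{13}$$

By (11) and (13), $\|c\|_1$ is bounded below by a positive constant for small $\eta$. Combine (12) and (13), and use $(1-\epsilon)^2(1+\epsilon)^{-4}\ge1-6\epsilon$. For sufficiently small $\eta$, uniformly in $x_0$, $e$ and $c$,

$$(1-\kappa)\,\omega\le6\epsilon\|c\|_1+O(\eta)\le7\epsilon\|c\|_1.$$

As $1-\kappa=100\epsilon$, we have $\omega\le0.07\|c\|_1$. The score therefore has the correct sign, and its magnitude is at least $\|c\|_1-2\omega\ge0.8\|c\|_1$. ∎

Disjointness alone forces $n\ge\dim\mathcal S_i+\dim\mathcal T_j$, so the theorem asks for only $\sigma\delta$ further dimensions. The term $n$ in the size is unavoidable when noisy points must be coded exactly. For noiseless data it disappears, since the theorem can then be applied inside $\mathcal U$.

## VI. Related work

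Subspace detection was analyzed for sparse subspace clustering by Elhamifar and Vidal [3] and by Soltanolkotabi and Candès [4]. The guarantees of [4] concern the given data points. Conditions that cover every point of a subspace were developed further by You and Vidal [5] and by Robinson, Vidal and You [6]. Kaba et al. [7] give a necessary and sufficient nullspace property, and condition (1) is a quantitative form of the criteria in [3], [7]. These works take the dictionary as given or as randomly sampled.

The closest result is [1], where the dictionary is designed. Its proof, like the usual sufficient conditions, compares how well the atoms cover a subspace with the largest cosine $\kappa$ between subspaces. Such an argument cannot give a small dictionary at a fixed angle. If every unit vector of a $\delta$-dimensional subspace must have absolute correlation above $\kappa$ with one of its atoms, the standard bound on spherical caps forces at least $\frac12e^{\kappa^2\delta/2}$ atoms.

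For a different feature map, Xu et al. [17] separate two $\delta$-dimensional subspaces at a fixed angle with $O(\delta^3\log\delta)$ random quadratic features.

Several ingredients of our construction are borrowed. Generating vertices by products of operators is the principle of invariant polytope algorithms for the joint spectral radius [12]. The cost $\mathcal E_j$ is a homogeneous variant of the elastic net [8]. Representing Euclidean constraints by small linear programs with auxiliary variables is an idea of Ben-Tal and Nemirovski [16]. The estimates that let us use far fewer auxiliary coordinates than dimensions come from [9]–[11]. Our contribution is the level-weighted Euclidean term, which makes the depth independent of $\delta$, and its realization by plain $\ell_1$ coding inside the given space.

## VII. Discussion and open questions

For a fixed number of subspaces satisfying (A1) and (A2) with fixed $\alpha$, the $\ell_1$ mapping succeeds at every point with a dictionary only a constant factor larger than a union of bases. As in [1], these are existence results that use knowledge of the subspaces. The constant is large and the atoms are highly coherent, so we make no claim about practical performance.

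Three questions remain. Can the quasi-polynomial dependence on $L$ be made polynomial? Is linear size possible without (A2) if the margin may vanish as $\delta$ grows, a case that Theorem 1 does not cover? Finally, can a dictionary learning algorithm find dictionaries with this auxiliary structure from data?
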